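# The Price of Choosing Trading Days in Hindsight for Portfolio Selection with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an online trader must lose to a competitor who picks its trading days in hindsight. Let $\sigma$ bound the daily spread of log-returns and let $\gamma$ be the commission rate. Against the best fixed portfolio, rebalanced on the best set of days with no limit on their number, the minimax regret over a long horizon $T$ is
$$\Big(\tfrac14+o(1)\Big)\,\sigma(\sigma+2\gamma)\,T\,\ln\ln\frac1{\sigma+\gamma}\qquad(\sigma,\gamma\to0),$$
for any fixed number of stocks. Earlier guarantees charge a logarithm per trading day, and we show that the mixtures behind them lose order $\sigma T$. Our algorithm is deterministic and long-only, and its daily running time does not depend on $T$. We also find the minimax regret, up to constant factors, when the competitor may change its target portfolio.

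## 1 Introduction

In online portfolio selection (Cover, 1991), a learner repeatedly divides its wealth among stocks without any statistical model of the market. When trades incur commissions, a natural defense is *dilution*: trade on some days and hold on the others. The value of dilution depends on which days are chosen, so one would like to compete with the best choice in hindsight.

Kozat and Singer (2011) pursued this goal for a fixed target portfolio. Uziel and El-Yaniv (2020) pursued it for targets supplied by long- and short-term experts. Both pay order $\ln T$ for each freely chosen trading day. Such bounds are vacuous against a competitor who trades once a week or once a month on average. Blum and Kalai (1999) observed that some loss in growth rate is unavoidable when the trading days are unrestricted. To our knowledge, the size of this loss has remained unknown.

We determine it, including the leading constant. Suppose that the competitor rebalances at most once every $d$ days on average, and put
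$$v\triangleq\sigma(\sigma+2\gamma),\qquad \Lambda\triangleq vd+\gamma^2,\qquad L\triangleq\ln\ln(1/\Lambda).$$
For $n\ge2$ stocks, $1\le d\le T$ and $\Lambda\le1/16$, we prove that the minimax regret $V$ satisfies
$$\tfrac14vT\big(L-C\sqrt L\big)-1\;\le\;V\;\le\;\tfrac14vT\big(L+C\sqrt L\,\ln n\big)+1,\tag{1}$$
where $C$ is an absolute constant. The number of trading days thus enters only through an iterated logarithm. The unrestricted case is $d=1$, where $\Lambda=(\sigma+\gamma)^2$.

Our algorithm makes no attempt to guess the trading days. An even mix of two stocks, held through a small relative price move $y$, earns about $y^2/8$ above their average log-return. Hindsight can therefore do unusually well only by finding periods whose move is large for their length. Such a period is a trend, and a small trend-following position can earn the same amount online. We run one trend follower at each of roughly $\ln(1/\Lambda)$ scales, from short-term to long-term. Controlling their false alarms costs the logarithm of their number.

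## 2 Online Portfolio Selection

We use the model of Uziel and El-Yaniv (2020). There are $n\ge2$ stocks and $T$ days, numbered from $0$. On day $t$ the learner chooses a portfolio $\mathbf b_t$ in the probability simplex. It then observes the relative prices $\mathbf X_t\in[c_1,c_2]^n$, where $0<c_1<c_2$, and its wealth is multiplied by $\langle\mathbf b_t,\mathbf X_t\rangle$.

Let $\sigma\triangleq\ln(c_2/c_1)$. Rescaling all relative prices does not affect regret, so we take the log-returns $\mathbf r_t\triangleq\ln\mathbf X_t$ to lie in $[0,\sigma]^n$.

For a sequence $(y_t)$ and an interval of days $I$, we write $y_I=\sum_{t\in I}y_t$. We write $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Introducing Transaction Costs

By the end of day $t$ the portfolio has drifted to $\hat{\mathbf b}_t$, where $\hat b_{t,i}=b_{t,i}X_{t,i}/\langle\mathbf b_t,\mathbf X_t\rangle$. At commission rate $\gamma\ge0$, a portfolio sequence $\mathbf B$ has final wealth
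$$R^\gamma(\mathbf B)\triangleq\prod_{t=0}^{T-1}\langle\mathbf b_t,\mathbf X_t\rangle\Big(1-\frac\gamma2\|\mathbf b_{t+1}-\hat{\mathbf b}_t\|_1\Big),$$
with no trade after the last day.

We assume $\gamma\le1/4$ and put $\kappa\triangleq-\ln(1-\gamma)$, so that $\gamma\le\kappa\le\gamma(1+\gamma)$. Both of our main bounds use the linearized gain
$$G^{\gamma}(\mathbf B)\triangleq\sum_{t=0}^{T-1}\langle\mathbf b_t,\mathbf r_t\rangle-\frac\gamma2\sum_{t=0}^{T-2}\|\mathbf b_{t+1}-\mathbf b_t\|_1 .$$

**Lemma 1.** *For every $\mathbf B$ and every market, $G^\kappa(\mathbf B)-vT\le\ln R^\gamma(\mathbf B)\le G^\gamma(\mathbf B)+vT$.*

*Proof.* Jensen's inequality and Hoeffding's lemma give $0\le\ln\langle\mathbf b,\mathbf X\rangle-\langle\mathbf b,\mathbf r\rangle\le\sigma^2/8$.

The portfolios proportional to $b_ie^{zr_i}$, for $z\in[0,1]$, form a path from $\mathbf b$ to $\hat{\mathbf b}$. Its $\ell_1$ speed is a mean absolute deviation of $\mathbf r$, which is at most $\sigma/2$. Hence $\|\hat{\mathbf b}-\mathbf b\|_1\le\sigma/2$.

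Finally, $\gamma x\le-\ln(1-\gamma x)\le\kappa x$ on $[0,1]$. The daily error in either inequality is therefore at most $\sigma^2/8+\kappa\sigma/4\le v$. □

## 3 Related Work and Contributions

Semi-constant rebalanced portfolios (SCRPs), which return to a fixed target on selected days, were proposed by Helmbold et al. (1998). For fixed $n$, Kozat and Singer (2011) obtained regret of order $(k+1)\ln T$ against SCRPs with $k$ trading days. Huang et al. (2015) studied related strategies with learned targets. The LSPE algorithm of Uziel and El-Yaniv (2020) extends the approach to arbitrary experts. Its bound contains the term $\frac{3k+1}2\ln T$ for $k$ emergency updates, and its authors anticipate a linear dependence on $k$. These bounds remain the appropriate ones when $k\ln T$ is much smaller than $vT$.

A second approach is dynamic regret (Herbster and Warmuth, 2001; Buchbinder et al., 2012), recently developed for commission-free portfolios by Zhang et al. (2026). The daily weights of an SCRP have path length at most $\sigma T$. Path-length bounds tuned to our setting therefore give regret $O(T\sqrt{\sigma v\ln n})$ over long horizons. This is the best bound we know how to read off from earlier work. For $\gamma=0$ it has order $\sigma^{3/2}T$, while the true order is $\sigma^2T\ln\ln(1/\sigma)$.

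The iterated logarithm has a probabilistic ancestor. Taylor (1972) found the exact variation of Brownian paths. Refining Qian (1998), Lewko and Lewko (2011) showed that the square variation of an $m$-step centered random walk with unit variance is asymptotic to $2m\ln\ln m$. Vovk (2012) transferred Brownian laws of this kind to frictionless trading in continuous time. Our lower bound follows the covering method of this literature. The enlarged variance $\sigma(\sigma+2\gamma)$ is familiar from option replication with costs (Leland, 1985; Kusuoka, 1995), and the martingale in our lower bound is of Kusuoka's type.

Our algorithm also uses known components. Each trend follower is a clipped CUSUM statistic (Page, 1954). The master algorithm is mirror descent with a shifted entropy, as in Buchbinder et al. (2012). Combining cautious predictors across time scales appears in Kapralov and Panigrahy (2011) and, with switching costs, in Daniely and Mansour (2019).

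Our main contribution is the minimax law (1). Its upper bound rests on two new steps. The first is a square-variation inequality that holds on every path, includes commissions and has the sharp constant (Lemma 3). The second is a reduction from $n$ stocks to pairs that preserves this constant without short selling. We also treat changing targets (Theorem 3) and show that mixtures over trading days cannot attain the optimal rate (Theorem 4).

## 4 Long- and Short-Term Trends

**The framework** A *diluted strategy* $\mathbf S$ consists of days $0=t_0<t_1<\dots<t_k<t_{k+1}=T$ and target portfolios $\mathbf u_0,\dots,\mathbf u_k$. It trades to $\mathbf u_\nu$ on day $t_\nu$ and holds throughout the period $I_\nu=[t_\nu,t_{\nu+1})$. Its wealth satisfies
$$\ln R^\gamma(\mathbf S)\le\ln R^0(\mathbf S)=\sum_{\nu=0}^k\ln\sum_iu_{\nu,i}\exp\Big(\sum_{t\in I_\nu}r_{t,i}\Big).\tag{2}$$
Its *turnover* is $\sum_{\nu\ge1}\|\mathbf u_\nu-\mathbf u_{\nu-1}\|_1$. This counts changes of target only, so returning to the same target adds nothing.

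Let $\mathcal S(d,P)$ contain all diluted strategies with $k\le T/d$ and turnover at most $P$. Thus $\mathcal S(1,0)$ is the class of all SCRPs. Every transition path in the framework of Uziel and El-Yaniv (2020) is a diluted strategy whose targets are the experts' portfolios. The minimax regret is
$$V_T(d,P)\triangleq\inf_{\mathrm{ALG}}\ \sup_{\mathbf X_0,\dots,\mathbf X_{T-1}}\Big(\max_{\mathbf S\in\mathcal S(d,P)}\ln R^\gamma(\mathbf S)-\mathbb E\ln R^\gamma(\mathbf B_{\mathrm{ALG}})\Big),$$
where the online algorithm may be randomized. From now on $1\le d\le T$ and $\Lambda\le1/16$, so that $L\ge1$. Table 1 collects the notation, including four algorithm parameters.

*Table 1: Notations*

| Symbol | Definition | Role |
|---|---|---|
| $v$ | $\sigma(\sigma+2\gamma)$ | effective daily variance |
| $\Lambda$ | $vd+\gamma^2$ | smallest relevant squared move |
| $L$ | $\ln\ln(1/\Lambda)$ | logarithm of the number of scales |
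| $s$ | $\sigma+2\kappa$ | daily move plus round-trip cost |
| $\rho$ | $10^{-4}/\sqrt L$ | accuracy |
| $A$ | $L+\sqrt L$ | largest detection threshold |
| $\delta$ | any number in $(0,\rho]$ | largest move handled by detectors |

**The algorithm** Our strategy, the Multi-scale Trend Ensemble (MTE), has three layers.

A *detector* reads a sequence $y_t\in[-\sigma,\sigma]$. It has a cap $H>0$ and a threshold $a\ge1$, chosen so that its rate $\lambda\triangleq4a/H$ satisfies $\lambda s\le\rho$. Put $\tau_t\triangleq e^{4\rho}s|y_t|$. Starting from $z_0=0$, the detector holds the position $h_t\in[0,H]$ given by
$$h_t=H\,\frac{e^{z_t}-1}{e^a-1},\qquad z_{t+1}=\min\Big\{a,\ \big(z_t+\lambda y_t-\tfrac12\lambda^2\tau_t\big)_+\Big\}.\tag{3}$$

A *bank* runs several detectors on the same sequence. Their caps and thresholds are
$$H_\ell=(1+\sqrt\rho)^\ell\max\Big\{\frac{4s}\rho,\ \sqrt{vd}\Big\},\qquad a_\ell=\min\Big\{A,\ \frac{\rho H_\ell}{4s}\Big\},$$
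for all integers $\ell\ge0$ with $H_\ell\le2\delta$. These choices meet both conditions above. The bank's position is $1+3\rho$ times the sum of its detectors' positions. Summing a geometric series gives
$$(1+3\rho)\sum_\ell H_\ell\le3\delta/\sqrt\rho\le1/32,\tag{4}$$
so this position lies in $[0,1]$.

The *master* combines $N=n^2$ experts, one for each ordered pair $(i,j)$ of stocks. Expert $(i,j)$ runs a bank on $y^{ij}_t=r_{t,i}-r_{t,j}$. If that bank's position is $h^{ij}_t$, the expert recommends
$$\mathbf p^{ij}_t=\frac{1+h_t^{ij}}2\,\mathbf e_i+\frac{1-h_t^{ij}}2\,\mathbf e_j ,$$
where $\mathbf e_i$ is the $i$th unit vector. In particular, expert $(i,i)$ always holds stock $i$.

> **Algorithm 1** MTE
>
> **Parameters:** $\sigma,\gamma,d,\delta$. Set $\eta=32\ln(N+1)/\delta$ and let $\mathbf w_0$ be uniform on the $N$ experts.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Play $\mathbf b_t=\sum_{i,j}w^{ij}_t\,\mathbf p^{ij}_t$ and observe $\mathbf r_t$.
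> 2. Update all detectors by (3) and compute each $\mathbf p^{ij}_{t+1}$.
> 3. Compute the net gains $f^{ij}_t=\langle\mathbf p^{ij}_t,\mathbf r_t\rangle-\frac\kappa2\|\mathbf p^{ij}_{t+1}-\mathbf p^{ij}_t\|_1$.
> 4. Set $w^{ij}_{t+1}=\big(K_t\,(w^{ij}_t+\frac1N)\,e^{\eta f^{ij}_t}-\frac1N\big)_+$, with $K_t>0$ chosen so that the weights sum to $1$.
>
> **end for**

**Theoretical guarantee** The guarantee holds even when the competitor is exempt from commissions.

**Theorem 1.** *For every market, every $P\ge0$ and every $\mathbf S\in\mathcal S(d,P)$,*
$$\ln R^0(\mathbf S)-\ln R^\gamma(\mathbf B_{\mathrm{MTE}})\le\tfrac14vT\big(L+C\sqrt L\big)+\delta(1+P)+\frac{C\ln n}{\delta}\,vT .$$

*Proof.* We analyze the three layers in turn and then compare them with $\mathbf S$. For a detector or a bank with positions $h_t$, define the net gain
$$g_t\triangleq h_ty_t-\kappa|h_{t+1}-h_t|.$$

**Gain of a single detector**

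**Lemma 2.** *A detector satisfies $\kappa|h_{t+1}-h_t|\le H\sigma$. There are numbers $\Phi_t\in[0,H^2/4]$, with $\Phi_0=0$, such that on every interval $I=[p,q)$,*
$$g_I\ge\Phi_q-\Phi_p-\frac{2a}{e^a-1}\,\tau_I+\Big(Hy_I-\frac{H^2}4-2a\tau_I\Big)_+ .$$

*Proof.* Let $\beta=H/(e^a-1)$ and $\Phi(z)=\frac\beta\lambda(e^z-1-z)$, and put $\Phi_t=\Phi(z_t)$. On $[0,a]$ we have $0\le\Phi\le H/\lambda\le H^2/4$.

Write $x_t=\lambda y_t-\lambda^2\tau_t/2$. Since $\lambda s\le\rho$, we have $|x_t|\le(1+\rho)\lambda|y_t|\le2\rho$. Hence
$$\begin{aligned}
e^{x_t}-1+\kappa\lambda|e^{x_t}-1|&\le x_t+e^{|x_t|}\big(x_t^2/2+\kappa\lambda|x_t|\big)\\
&\le x_t+e^{4\rho}\lambda^2|y_t|(\sigma/2+\kappa)=\lambda y_t .
\end{aligned}\tag{5}$$
Clipping can only shorten a step, so $|h_{t+1}-h_t|\le\beta e^{z_t}|e^{x_t}-1|$. This is at most $4H\lambda\sigma$, and the first claim follows from $\kappa\lambda\le\rho$.

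Multiplying (5) by $\beta e^{z_t}/\lambda$ and using $h_t=\beta e^{z_t}-\beta$ gives
$$g_t\ge\frac\beta\lambda e^{z_t}(e^{x_t}-1)-\beta y_t=\Phi(z_t+x_t)-\Phi(z_t)-\frac{\beta\lambda}2\tau_t .$$
For $\theta\in\{0,H\}$, the function $\Phi(z)-\theta z/\lambda$ decreases on $(-\infty,0]$ and increases on $[a,\infty)$. Clipping to $[0,a]$ cannot increase it, so
$$\Phi(z_t+x_t)\ge\Phi(z_{t+1})+\frac\theta\lambda(x_t+z_t-z_{t+1}).$$
Summing over $I$ and using $z_p-z_q\ge-a$ yields
$$g_I\ge\Phi_q-\Phi_p-\frac{\beta\lambda}2\tau_I+\theta\Big(y_I-\frac\lambda2\tau_I-\frac a\lambda\Big).$$
Substitute $\lambda=4a/H$ and take the better value of $\theta$. □

**Gain of a bank** Since $\max_H(Hy-H^2/4)=y^2$, a bank can earn the square of a move without knowing its size or its endpoints.

**Lemma 3.** *A bank satisfies $\kappa|h_{t+1}-h_t|\le\sigma$. There are numbers $\Psi_t\in[0,\delta/64]$, with $\Psi_0=0$, such that on every interval $I=[p,q)$ with $y_I\le\delta$,*
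$$e^\rho(y_I)_+^2\le g_I+\Psi_p-\Psi_q+\big(2L\,\mathbb 1\{y_I>0\}+C\sqrt L\big)\,s\sum_{t\in I}|y_t|+vd .$$

*Proof.* Let $\Psi_t$ be $1+3\rho$ times the sum of the detectors' values $\Phi_t$. The bounds on $\Psi_t$ and on the commission follow from Lemma 2, from (4), and from $H_\ell\le2\delta$.

We first bound $\sum_\ell2a_\ell/(e^{a_\ell}-1)$. Since $H_0\ge\Lambda$, there are at most $Ce^L/\sqrt\rho$ detectors. Those with threshold $A$ contribute at most $CLe^{-\sqrt L}/\sqrt\rho\le C/\sqrt\rho$. The other thresholds are at least $1$ and form a geometric sequence with ratio $1+\sqrt\rho$. Each unit interval contains at most $C/\sqrt\rho$ of them, so they also contribute at most $C/\sqrt\rho$. The total is at most $C\sqrt L$.

By the triangle inequality, the bank's gain is at least $1+3\rho$ times the sum of its detectors' gains. Lemma 2 therefore gives
$$g_I+\Psi_p-\Psi_q+C\sqrt L\,\tau_I\ \ge\ (1+3\rho)\sum_\ell\Big(H_\ell y_I-\frac{H_\ell^2}4-2A\tau_I\Big)_+\ \ge\ 0.\tag{6}$$
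This settles the case $y_I\le0$.

If $0<y_I<H_0/2$, then either $y_I^2\le vd/4$ or $y_I^2\le2sy_I/\rho\le C\sqrt L\,\tau_I$. The nonnegativity in (6) again suffices.

If $H_0/2\le y_I\le\delta$, take the largest $\ell$ with $H_\ell\le2y_I$. This detector belongs to the bank, and $0\le y_I-H_\ell/2\le\sqrt\rho\,y_I$. Hence
$$H_\ell y_I-H_\ell^2/4=y_I^2-(y_I-H_\ell/2)^2\ge(1-\rho)y_I^2 .$$
The claim follows from (6), because $(1+3\rho)(1-\rho)\ge e^\rho$ and $2A(1+3\rho)e^{4\rho}\le2L+C\sqrt L$. □

**Regret of the master** Writing $g^{ij}_t$ for the net gain of bank $(i,j)$, we have
$$f_t^{ij}=\tfrac12(r_{t,i}+r_{t,j})+\tfrac12g^{ij}_t .\tag{7}$$
The commission bound in Lemma 3 shows that $|f^{ij}_t|\le\sigma$. The next lemma is a standard tracking argument.

**Lemma 4.** *Let $\mathbf w^*_0,\dots,\mathbf w^*_{T-1}$ be distributions on the experts, and let $\Pi=\sum_{t\ge1}\|\mathbf w^*_t-\mathbf w^*_{t-1}\|_1$. Then*
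$$\sum_t\langle\mathbf w^*_t,\mathbf f_t\rangle\le G^\kappa(\mathbf B_{\mathrm{MTE}})+\frac\delta{32}(2+\Pi)+2\eta vT .$$

*Proof.* Let $\mathcal D$ be the Bregman divergence of $\sum_\alpha(w_\alpha+\frac1N)\ln(w_\alpha+\frac1N)$ on the simplex. The shifted weights sum to $2$, so Cauchy–Schwarz applied to the Hessian gives $\mathcal D(\mathbf w',\mathbf w)\ge\|\mathbf w'-\mathbf w\|_1^2/4$. The partial derivatives of $\mathcal D(\cdot,\mathbf w)$ are at most $\ln(N+1)$ in absolute value. This function is therefore $\ln(N+1)$-Lipschitz in $\ell_1$ and at most $2\ln(N+1)$.

Step 4 maximizes $\eta\langle\mathbf w,\mathbf f_t\rangle-\mathcal D(\mathbf w,\mathbf w_t)$ over the simplex. Its optimality condition says that, for every distribution $\mathbf w$,
$$\eta\langle\mathbf w-\mathbf w_{t+1},\mathbf f_t\rangle\le\mathcal D(\mathbf w,\mathbf w_t)-\mathcal D(\mathbf w,\mathbf w_{t+1})-\mathcal D(\mathbf w_{t+1},\mathbf w_t).$$
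Taking $\mathbf w=\mathbf w_t$ gives $\|\mathbf w_{t+1}-\mathbf w_t\|_1\le2\eta\sigma$. Taking $\mathbf w=\mathbf w_t^*$ and using $2\sigma^2+\kappa\sigma\le2v$ then gives
$$\langle\mathbf w^*_t-\mathbf w_t,\mathbf f_t\rangle+\frac\kappa2\|\mathbf w_{t+1}-\mathbf w_t\|_1\le\frac{\mathcal D(\mathbf w_t^*,\mathbf w_t)-\mathcal D(\mathbf w_t^*,\mathbf w_{t+1})}\eta+2\eta v .$$
By the Lipschitz property, the divergence terms sum to at most $(2+\Pi)\ln(N+1)/\eta$. Finally, the triangle inequality applied to $\mathbf b_{t+1}-\mathbf b_t$ shows that
$$G^\kappa(\mathbf B_{\mathrm{MTE}})\ge\sum_t\Big(\langle\mathbf w_t,\mathbf f_t\rangle-\frac\kappa2\|\mathbf w_{t+1}-\mathbf w_t\|_1\Big).\qquad\square$$

**Comparison with a diluted strategy** Fix a period $I=I_\nu$ of $\mathbf S$, with target $\mathbf u$. Let $Y_i=\sum_{t\in I}r_{t,i}$, and let stock $i^*$ attain $M=\max_iY_i$. Put $\tilde Y_i=\max\{Y_i,M-\delta\}$. Call the pair $(i,j)$ *close* if both $Y_i$ and $Y_j$ are at least $M-\delta$.

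Regard $\tilde Y$ as a random variable under $\mathbf u$. Its range has length at most $\rho$, and $e^x\le1+x+e^\rho x^2/2$ for $x\le\rho$. Thus $\ln\mathbb Ee^{\tilde Y}\le\mathbb E\tilde Y+\frac12e^\rho\operatorname{Var}\tilde Y$. Since $Y\le\tilde Y$, this gives
$$\ln\sum_iu_ie^{Y_i}\le\sum_{i,j}u_iu_j\Big[\frac{\tilde Y_i+\tilde Y_j}2+\frac{e^\rho}2(\tilde Y_i-\tilde Y_j)_+^2\Big].\tag{8}$$

For a close pair, Lemma 3 and (7) bound the bracket by
$$f^{ij}_I+\tfrac12\big(\Psi^{ij}_{t_\nu}-\Psi^{ij}_{t_{\nu+1}}\big)+\tfrac12\big(2L\,\mathbb 1\{Y_i>Y_j\}+C\sqrt L\big)\,s\sum_{t\in I}|y^{ij}_t|+\tfrac12vd .\tag{9}$$
For any other pair, the bracket is at most
$$M-\delta/2+e^\rho\delta^2/2\le f^{i^*i^*}_I-\delta/4 .$$
This surplus of $\delta/4$ will pay for moving the master's weight.

Accordingly, for $t\in I_\nu$, let $\mathbf w^*_t$ put mass $u_iu_j$ on each close pair, and add the remaining mass $\mu_\nu$ to $(i^*,i^*)$. Then $\|\mathbf w^*_t-\mathbf u\otimes\mathbf u\|_1\le2\mu_\nu$. Since $\|\mathbf u\otimes\mathbf u-\mathbf u'\otimes\mathbf u'\|_1\le2\|\mathbf u-\mathbf u'\|_1$, we obtain
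$$\Pi\le2P+4\sum_\nu\mu_\nu .\tag{10}$$

We now sum the last three terms of (9), with weights $u_iu_j$, over close pairs and over periods.

*The potential term.* Since $\Psi^{ii}\equiv0$, the sum equals $\frac12\sum_\nu\langle\mathbf w^*_{t_\nu},\boldsymbol\Psi_{t_\nu}-\boldsymbol\Psi_{t_{\nu+1}}\rangle$. Summation by parts, with $\boldsymbol\Psi_0=0$ and $0\le\Psi^{ij}_t\le\delta/64$, bounds it by $\delta\Pi/128$.

*The main term.* Let $F$ be the distribution function of $r_{t,i}$ when $i$ is drawn from $\mathbf u$. Then
$$\sum_{i,j}u_iu_j|y^{ij}_t|=2\int_0^\sigma F(1-F)\le\frac\sigma2 .$$
At most one of the orders $(i,j)$ and $(j,i)$ has a nonzero indicator in (9). Each day therefore contributes at most $\frac14(L+C\sqrt L)s\sigma$. We have $s\sigma\le(1+\gamma)v$ and $\gamma L\le\sqrt\Lambda\,L\le C$, so the total is at most $\frac14vT(L+C\sqrt L)$.

*The last term.* It sums to at most $(k+1)vd/2\le vT$.

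Combining these estimates with (2) and (8),
$$\ln R^0(\mathbf S)\le\sum_t\langle\mathbf w^*_t,\mathbf f_t\rangle+\frac\delta{128}\Pi-\frac\delta4\sum_\nu\mu_\nu+\tfrac14vT\big(L+C\sqrt L\big).$$
Apply Lemma 4 and then Lemma 1. The total coefficient of $\Pi$ is at most $\delta/16$, so by (10) the terms in $\sum_\nu\mu_\nu$ cancel. The remaining terms give Theorem 1. □

**Computational complexity** Each bank has $O(L^{1/4}\ln(1/\Lambda))$ detectors, and each detector stores one number. The normalizer $K_t$ is found by sorting. One day takes $O\big(n^2(L^{1/4}\ln(1/\Lambda)+\ln n)\big)$ arithmetic operations and evaluations of elementary functions.

**Choosing $\delta$** For fixed targets, take $\delta=\rho$. This proves the upper bound in (1) and requires no knowledge of $T$. For a turnover budget $P$, take $\delta=\min\{\rho,\sqrt{vT\ln n/(1+P)}\}$, which gives
$$V_T(d,P)\le\tfrac14vT\big(L+C\sqrt L\ln n\big)+C\sqrt{(1+P)\,vT\ln n}.\tag{11}$$

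## 5 Matching Lower Bounds

All markets in this section are described by signs $\xi_t\in\{\pm1\}$. Stock 1 has log-return $\sigma(1+\xi_t)/2$, and every other stock has log-return $\sigma(1-\xi_t)/2$. We write $y_t=\sigma\xi_t$. The signs are random and independent of the learner, so a lower bound on expected regret is also a lower bound on worst-case regret. The competitor now pays commissions.

**A market with no profitable trends** Let $\xi_{-1},\xi_0,\xi_1,\dots$ be a Markov chain that changes sign with probability $\sigma/(2\sigma+2\gamma)$ at each step. Define
$$D_t\triangleq\sigma\xi_t+\gamma(\xi_t-\xi_{t-1}).$$
Given the past, $D_t$ equals $\sigma\xi_{t-1}$ if the sign persists and $-(\sigma+2\gamma)\xi_{t-1}$ if it changes. Its conditional mean is $0$ and its conditional variance is exactly $v$. Moreover, $|D_t|\le2\sqrt\Lambda$, and $|y_I-D_I|\le2\gamma$ on every interval.

**Lemma 5.** *In this market, every online algorithm satisfies $\mathbb E\ln R^\gamma\le\sigma T/2+vT+\gamma$.*

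*Proof.* Put $x_t=b_{t,1}-\frac12$. Then $\langle\mathbf b_t,\mathbf r_t\rangle=\sigma/2+x_ty_t$ and $\frac12\|\mathbf b_{t+1}-\mathbf b_t\|_1\ge|x_{t+1}-x_t|$. Summation by parts gives
$$\sum_tx_ty_t\le\sum_tx_tD_t+\gamma\sum_{t\le T-2}|x_{t+1}-x_t|+\gamma .$$
Hence $G^\gamma\le\sigma T/2+\sum_tx_tD_t+\gamma$. The sum has mean zero, and Lemma 1 completes the proof. □

We also need a lower tail estimate, proved by the classical method of exponential tilting.

**Lemma 6.** *Let $x\ge1$, and let $I$ be an interval of $m$ days with $vm\ge64(x+3)^4\Lambda$. Given the history before $I$, each of the events $\{D_I\ge x\sqrt{vm}\}$ and $\{-D_I\ge x\sqrt{vm}\}$ has probability at least $e^{-(x+7)^2/2}$.*

*Proof.* Fix a sign and let $Z_t=\pm D_t/\sqrt{vm}$. With $\lambda=x+3$, we have $|Z_t|\le1/(4\lambda^2)$. Let $\varphi_t$ be the logarithm of the conditional moment generating function of $Z_t$.

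A tilt with parameter in $[0,\lambda]$ changes conditional probabilities, and hence conditional variances, by a factor between $e^{-1/(2\lambda)}$ and $e^{1/(2\lambda)}$. So $m\varphi_t''$ lies between these two numbers on $[0,\lambda]$. Since $\varphi_t(0)=\varphi_t'(0)=0$, it follows that
$$\sum_{t\in I}\varphi_t''(\lambda)\le2,\qquad\Big|\sum_{t\in I}\varphi'_t(\lambda)-\lambda\Big|\le1,\qquad\sum_{t\in I}\varphi_t(\lambda)\ge\frac{\lambda^2}2-\lambda .$$
Let $\mathbb Q$ have density $\exp(\lambda Z_I-\sum_I\varphi_t(\lambda))$. Under $\mathbb Q$, the martingale sum $Z_I-\sum_I\varphi_t'(\lambda)$ has variance at most $2$. Chebyshev's inequality gives $\mathbb Q(|Z_I-\lambda|\le3)\ge\frac12$. Undoing the tilt on this event,
$$\mathbb P(Z_I\ge x)\ge\tfrac12e^{-\lambda(\lambda+3)+\lambda^2/2-\lambda}\ge e^{-(\lambda+4)^2/2}.\qquad\square$$

**Fixed targets** The next theorem completes the proof of (1).

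**Theorem 2.** $V_T(d,0)\ge\frac14vT(L-C\sqrt L)-1$.

*Proof.* A constant market shows that $V_T(d,0)\ge0$. By enlarging $C$, we may therefore assume that $L$ exceeds any given absolute constant. The competitor uses the target $(\frac12,\frac12,0,\dots,0)$.

*Wealth in one period.* Including the commission at its end, a period $I$ multiplies the competitor's wealth by
$$e^{\sigma|I|/2}\Big(\cosh\frac{y_I}2-\frac\gamma2\sinh\frac{|y_I|}2\Big)=e^{\sigma|I|/2}\,\frac{\cosh((|y_I|-y_*)/2)}{\cosh(y_*/2)},$$
where $y_*=2\operatorname{artanh}(\gamma/2)\le2\gamma$. Its log-gain is thus at least
$$\frac{\sigma|I|}2+\ln\cosh\frac{(|D_I|-4\gamma)_+}2-\gamma^2 .\tag{12}$$

*Most days begin a large move.* Let $m_0=\lceil L^3\Lambda/v\rceil$ and $m_j=\lceil L\rceil^jm_0$. Then $m_0\ge d$ and $vm_0\le2L^3\Lambda$. Let $J$ be the largest index with $vm_J\le L^{-2}$. Since $\ln(1/\Lambda)=e^L$, we have $J\ge e^L/L$ for large $L$.

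Put $x=\sqrt{2L}-8$. Call day $t$ *good* if, for some $1\le j\le J$,
$$|D_{[t,t+m_j)}|\ge x\sqrt{v(m_j-m_{j-1})}.\tag{13}$$
Condition on the history before day $t+m_{j-1}$. Apply Lemma 6 to the next $m_j-m_{j-1}$ days, in the direction of $D_{[t,t+m_{j-1})}$. Its hypothesis holds for $L\ge256$. Thus (13) has conditional probability at least $\pi=e^{-L+\sqrt{2L}-1/2}$. For large $L$ we have $J\pi\ge L$, so
$$\mathbb P(t\text{ is not good})\le(1-\pi)^J\le e^{-L}.$$

*Choosing the trading days.* Start at $t=0$ and repeat the following step while $t\le T-m_J$. If $t$ is good, use a period $[t,t+m_j)$ satisfying (13), and call this period good. Otherwise use $[t,t+m_0)$. Then move $t$ to the end of the period. Any remaining days form one last period.

All trading days are multiples of $m_0$, so the strategy belongs to $\mathcal S(d,0)$. At most $T/m_0$ multiples of $m_0$ lie in $[0,T-m_J]$, and each one that is not good wastes at most $m_0$ days. The good periods therefore have expected total length at least $(1-e^{-L})T-m_J$.

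*Adding the gains.* On a good period of length $m$, we have $4\gamma\le\sqrt{vm}$, and so
$$|D_I|-4\gamma\ge z\triangleq(\sqrt{2L}-10)\sqrt{vm}.$$
Here $z^2\le2/L$, which gives
$$\ln\cosh\frac z2\ge\frac{z^2}8-\frac{z^4}{192}\ge\tfrac14vm\big(L-C\sqrt L\big).$$
On the other periods, the middle term of (12) is nonnegative. The terms $\gamma^2$ sum to at most $\gamma^2(T/m_0+1)\le vT+\gamma^2$. Using $Lvm_J\le1/L$, the competitor's expected log-wealth is at least
$$\frac{\sigma T}2+\tfrac14vT\big(L-C\sqrt L\big)-\gamma^2-\frac1{4L}.$$
Subtracting the bound of Lemma 5 proves the theorem. □

**Changing targets** The regret splits into a cost for choosing when to trade and a cost for choosing what to buy.

**Theorem 3.** *There is an absolute constant $\Lambda_0>0$ such that the following holds whenever $\Lambda\le\Lambda_0$ and $vT\ge1$. For every $P\ge0$, with $P'=\min\{P,\,vT/\Lambda\}$,*
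$$c\big(vTL+\sqrt{vTP'}\big)\le V_T(d,P)\le C\ln n\,\big(vTL+\sqrt{vTP'}\big).$$

*Proof.* The upper bound follows from (11) when $P'=P$. Suppose instead that $P'=vT/\Lambda$. If $vd\ge\gamma^2$, every competitor has turnover at most $2T/d\le4P'$, and (11) again applies. If $vd<\gamma^2$, holding any single stock has regret at most
$$\sigma T\le\frac{vT}{2\gamma}\le\frac{vT}{\sqrt\Lambda}=\sqrt{vTP'}.$$

For the lower bound, Theorem 2 gives $V_T(d,P)\ge cvTL$ when $\Lambda_0$ is small. It therefore suffices to show that $V_T(d,P)\ge c\sqrt{vTP'}-CvT$. Let $C_1$ be a large absolute constant. If $P'<C_1$, the claim follows from $vT\ge1$.

Otherwise, cut time into blocks of $m=\lceil C_1T/P'\rceil\le T$ days, with a possibly shorter last block. In each block, the competitor holds the better of stocks 1 and 2. We have $vm\ge C_1\Lambda$, so $m\ge d$, and the turnover is at most $2T/m\le P$.

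After commission, a full block earns at least $\sigma m/2+|D_I|/2-3\gamma$. By Lemma 6 with $x=1$, its expected excess over $\sigma m/2$ is at least $c\sqrt{vm}$ once $C_1$ is large. There are at least $T/(2m)$ full blocks, and a shorter last block has nonnegative excess. The total expected excess is at least $cT\sqrt{v/m}\ge c\sqrt{vTP'}$. Lemma 5 completes the proof. □

**Mixtures over trading days** The guarantees of Cover (1991), Singer (1997) and Kozat and Singer (2011) come from averaging the wealths of strategies fixed in advance. So does that of LSPE when all of its experts recommend one constant portfolio. Whatever the prior, such an average loses order $\sigma T$, which is the trivial bound for holding one stock.

**Theorem 4.** *Let $\gamma\le1/50$ and $d\le1/\sigma$, and let $T$ be a multiple of $2\lceil1/\sigma\rceil$. Let $\mu$ be any probability distribution on diluted strategies. An algorithm whose wealth never exceeds $\int R^0(\mathbf S)\,d\mu(\mathbf S)$ has worst-case regret at least $\sigma T/80$ against $\mathcal S(d,0)$.*

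*Proof.* Cut time into $2B$ blocks of $m=\lceil1/\sigma\rceil$ days, and put $a=m\sigma\in[1,2]$. Let $\xi_t$ be constant on each block, with independent uniform signs across blocks.

Expanding the product behind (2) writes $R^0(\mathbf S)$ as an average over strategies that hold one predetermined stock each day. In a block with sign $\zeta$, such a strategy grows by a factor $e^{a/2+\zeta w}$, for a fixed $|w|\le a/2$. Independence and Jensen's inequality give
$$\mathbb E\ln\int R^0\,d\mu\le\sigma T/2+2B\ln\cosh(a/2).$$

Group the blocks into consecutive pairs. The competitor returns to $(\frac12,\frac12,0,\dots,0)$ after each pair, and also in the middle of a pair whose two signs differ. It belongs to $\mathcal S(d,0)$, and each trade costs at most $\gamma$ in log-wealth. Its expected log-wealth is at least
$$\sigma T/2+B\big(\tfrac12\ln\cosh a+\ln\cosh(a/2)-2\gamma\big).$$
The difference is $B\big(\frac12\ln(1+\tanh^2(a/2))-2\gamma\big)\ge B/20$, and $B\ge\sigma T/4$. □

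## 6 Conclusions

We determined the loss against trading days chosen in hindsight. For fixed targets it is asymptotically $\frac14\sigma(\sigma+2\gamma)\ln\ln(1/\Lambda)$ per day, whether or not the competitor pays commissions. An ensemble of long- and short-term trend followers attains this rate, and averaging over trading schedules does not.

The result is theoretical. We have not optimized the constants in the lower-order terms, and they dominate at realistic commission rates. Our bounds also leave aside competitors who trade so rarely that $vd$ is large.

Two questions remain. The first is whether the factor $\ln n$ in the lower-order term can be removed as $T\to\infty$. The second concerns experts whose advice the learner can observe. Theorem 3 charges for the full turnover of their targets, and it would be interesting to know whether their square variation suffices.
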